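\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\NP}{\textnormal{\textbf{NP}}}
\newcommand{\PSPACE}{\textnormal{\textbf{PSPACE}}}
\newcommand{\strips}{\textsc{Strips}}
\newcommand{\sas}{SAS$^+$}
\newcommand{\PE}{\textsc{\sas\ Planning}}
\newcommand{\BPE}{\textsc{Bounded \sas\ Planning}}
\newcommand{\DR}{\textsc{Dial Reachability}}
\newcommand{\lock}{\mathrm{lock}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\del}{\mathrm{del}}

\title{Post-Unique Planning with One Precondition --\\
A Single Exception or a Third Value Gives PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planning instance is post-unique if no two actions achieve the same fact.
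Such instances are fixed-parameter tractable in the plan length, while the
classical maps of planning complexity list them only as \NP-hard.
We show that they pass from \NP\ to \PSPACE\ at a very low threshold.
If all $n$ variables are binary and every action has at most one precondition,
then a solvable post-unique instance has a plan of length $O(n^5)$, however many
effects the actions have. Plan existence for this class is \NP-complete.
If \emph{one single action} may have arbitrarily many preconditions, then the
problem is \PSPACE-complete, even with one effect per action.
It is also \PSPACE-complete for post-unique instances with three-valued
variables where every action has exactly one precondition and one effect.
In particular, Bylander's class of \strips\ with one precondition and one
effect is one action away from \PSPACE-completeness.
The complexity of that class itself remains open.
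\end{abstract}

\section{Introduction}

Bylander (1994) classified propositional \strips\ by the number of
preconditions and effects of the actions.
B\"ackstr\"om and Nebel (1995) classified \sas\ by the restrictions P, U, B and
S of B\"ackstr\"om and Klein (1991).
B\"ackstr\"om, Chen, Jonsson, Ordyniak and Szeider (2012) redrew both maps with
the plan length as parameter. Their main positive result concerns restriction P,
post-uniqueness, which allows each fact at most one achiever: it makes bounded
planning fixed-parameter tractable. They also noted that both classical maps
have entries where \NP-hardness is the only lower bound.

These entries have a common theme. Search from the goal grows for two reasons:
a subgoal can have several achievers, and an achiever can have several
preconditions. Restriction P removes the first reason. B\"ackstr\"om and Nebel
showed that post-unique instances can still need exponentially long plans, and
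they left plan existence open (see also Brafman and Domshlak 2003).
Allowing only one precondition removes the second reason. Bylander proved this
case \PSPACE-complete when the number of effects is unbounded, but only
\NP-hard for one effect. Jonsson, Jonsson and L\"o\"ow (2014) proved
\PSPACE-completeness for two preconditions and one effect.
Edelkamp et al.\ (2026) give evidence that plans are short for binary variables
with one precondition and one effect, and they leave membership in \NP\ open.

We ask what happens when both reasons are removed. Each goal then determines a
single chain of achievers. A planner only has to decide where each chain begins
and how the chains are interleaved. We prove the following for post-unique
instances.
\begin{enumerate}
\item With $n$ binary variables and at most one precondition per action,
  shortest plans have length $O(n^5)$. The number of effects is unrestricted,
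  and plan existence is \NP-complete.
\item If one action is exempted from the bound on preconditions, then plan
  existence is \PSPACE-complete, even with binary variables and one effect per
  action.
\item If no action is exempted but the variables have three values, then plan
  existence is \PSPACE-complete, again with one effect per action.
\end{enumerate}
The second result is the main one. It shows that one conjunction, used over and
over, is enough for the full complexity of planning. As a by-product, all
\NP-hard entries in the map of B\"ackstr\"om and Nebel are \PSPACE-complete.

Both \PSPACE-hardness proofs start from a problem about processes that run
around fixed cycles and compete for locks. The closest earlier work we know of
is by Abrahamsen et al.\ (2023). They study robots that each traverse a fixed
path once, which is a problem in \NP, and they find a threshold between two and
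three paths per vertex. Our length bound uses the forest formed by the causal
links of a plan, which corresponds to the overlap trees of Edelkamp et al.
Its last step adapts a classical fact about marked graphs: firing every
transition once restores the marking (Commoner et al.\ 1971).

Section~2 introduces the cyclic processes and Section~3 fixes the planning
terminology. The lower bounds are proved in Section~4 and the length bound in
Section~5. Section~6 compares the results with the earlier maps, and Section~7
describes what is left open.

\section{Dial Systems}

A \emph{dial} is a finite set of \emph{positions} arranged in a directed cycle.
The position after $p$ is denoted $p^+$. A \emph{dial system} consists of
finitely many disjoint dials and a partition of all their positions into
\emph{locks}. We write $\lock(p)$ for the lock that contains $p$, and we
require that $\lock(p)\neq\lock(p^+)$ for all $p$. A dial may have several
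positions in the same lock. We usually specify a dial by its \emph{route}, the
cyclic sequence of the locks of its positions.

A \emph{configuration} is a set with exactly one position from each dial and at
most one position from each lock. A lock is \emph{free} if the configuration
has no position in it. If $C$ is a configuration, $p\in C$ and $\lock(p^+)$ is
free, then replacing $p$ by $p^+$ is a \emph{move}.

\begin{quote}
\DR\\
\emph{Instance:} A dial system and two configurations $C_0$ and $C_1$.\\
\emph{Question:} Does some sequence of moves lead from $C_0$ to $C_1$?
\end{quote}

In our planning instances, the action that records $p^+$ will not erase $p$.
A state may therefore contain several positions of the same dial, and the next
lemma shows that this is harmless. Call a set $T$ of positions \emph{safe} if
it has at most one position from each lock and every configuration
$C\subseteq T$ is reachable from $C_0$. The set $C_0$ is safe, and so is every
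subset of a safe set.

\begin{lemma}\label{lem:safe}
If $T$ is safe and $p\in T$, then $T'=(T\setminus\lock(p^+))\cup\{p^+\}$ is safe.
\end{lemma}

\begin{proof}
Clearly $T'$ has at most one position from each lock. Let $C\subseteq T'$ be a
configuration. If $p^+\notin C$, then $C\subseteq T$, so $C$ is reachable.
Otherwise, let $C'=(C\setminus\{p^+\})\cup\{p\}$. This is a subset of $T$ with
one position from each dial, so it is a reachable configuration. The lock of
$p^+$ is free in $C'$, and one move leads from $C'$ to $C$.
\end{proof}

\section{Planning Framework}

Let $V$ be a set of $n$ \emph{variables} with a finite \emph{domain} $D$.
A \emph{fact} has the form $v=x$ with $v\in V$ and $x\in D$.
A \emph{partial state} is a set of facts with at most one fact per variable, and
a \emph{state} has exactly one fact per variable. An \emph{action} consists of
two partial states, whose members are its \emph{preconditions} and its
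\emph{effects}. It can be applied in any state that contains its preconditions.
Its effects then replace the old facts for the same variables.

A \emph{\sas\ instance} $\langle V,D,A,I,G\rangle$ has a set $A$ of actions, an
initial state $I$ and a partial state $G$ as goal. A \emph{plan} is a sequence
of actions that can be applied in turn from $I$ and ends in a state containing
$G$. An occurrence of an action in a plan is a \emph{step}.

\begin{quote}
\PE\\
\emph{Instance:} A \sas\ instance.\\
\emph{Question:} Is there a plan for the instance?
\end{quote}

In \BPE, the input also contains a bound $k$ on the number of steps, written in
binary. Both problems are in \PSPACE\ (B\"ackstr\"om and Nebel 1995). The first
reduces to the second by choosing $k=|D|^n$, so our hardness results hold for
both. The four restrictions are as follows.
\begin{quote}
\begin{description}
\item[P:] Every fact is an effect of at most one action.
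\item[U:] Every action has exactly one effect.
\item[B:] The domain is $\{0,1\}$.
\item[S:] If two actions have preconditions on a variable that neither of them
  affects, then they require the same value.
\end{description}
\end{quote}
We put a set of restrictions in front of a problem name to impose them.
Restriction B gives \strips\ with negative preconditions. To \emph{set} a binary
variable is to give it the value $1$, and to \emph{clear} it is to give it the
value $0$.

An action is \emph{wide} if it has more than one precondition. A precondition
on a variable that the action affects counts like any other.

\section{Hardness Results}

We first show that dial systems can simulate space-bounded computation.
A dial cannot branch, and it can stop anywhere on its route. The construction
deals with the second difficulty by counting: it sends more dials through a
sequence of tests than there are places to stop.

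\begin{lemma}\label{lem:dial}
\DR\ is \PSPACE-hard.
\end{lemma}

\begin{proof}
We reduce from the acceptance problem for a deterministic Turing machine $M$
that uses polynomial space. We assume the usual normal form. An instantaneous
description is a word $z\in\Gamma^m$. Its successor $z'$ is given by
$z'_i=\delta(z_{i-1},z_i,z_{i+1})$, where $z_0=z_{m+1}=\#\in\Gamma$ and
$|\Gamma|\geq2$. There is one accepting description, and it is its own
successor.

Let $\Sigma=\Gamma^3$, and write $b=(b_{-1},b_0,b_1)$ for $b\in\Sigma$.
The \emph{code} of $z$ is the word in $\Sigma^m$ whose $i$th letter is
$(z_{i-1},z_i,z_{i+1})$. Let $F$ be the set of all tuples $(i,a,j,b)$, with
$1\leq i,j\leq m$ and $a,b\in\Sigma$, such that
\[
(|i-j|\leq1 \text{ and } b_{i-j}\neq\delta(a))
\quad\text{or}\quad (j=1 \text{ and } b_{-1}\neq\#)
\quad\text{or}\quad (j=m \text{ and } b_1\neq\#).
\]
For $x,y\in\Sigma^m$, say that $y$ \emph{follows} $x$ if every $(i,a,j,b)\in F$
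satisfies $x_i\neq a$ or $y_j\neq b$. If $x$ is the code of $z$, then exactly
one word follows $x$, namely the code of $z'$.

Let $h=2|F|+1$ and $K=2h+1$. Throughout, $\beta$ ranges over $\{0,1\}$ and
$\bar\beta=1-\beta$. There are four kinds of locks:
\begin{enumerate}
\item the locks $c(\beta,1),\dots,c(\beta,K)$, which form \emph{corridor} $\beta$;
\item a \emph{value lock} $v(\beta,i,a)$ for all $1\leq i\leq m$ and $a\in\Sigma$;
\item a \emph{test lock} $t(\beta,\rho)$ for all $\rho\in F$;
\item one further lock $e$.
\end{enumerate}
There are three kinds of dials:
\begin{enumerate}
\item There are $K$ \emph{runners}, all with the same route. It consists of
  $c(0,1),\dots,c(0,K)$, then $t(1,\rho),e$ for each $\rho\in F$ in turn, then
  $c(1,1),\dots,c(1,K)$, and finally $t(0,\rho),e$ for each $\rho\in F$ in turn.
\item For $1\leq i\leq m$ there is a \emph{register} $(\beta,i)$. Its route
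  consists of the blocks
  \[ v(\beta,i,a),\ c(\beta,K),\ c(\beta,K-1),\ \dots,\ c(\beta,1), \]
  one for each $a\in\Sigma$. Registers thus pass the corridors in the direction
  opposite to the runners.
\item For $\rho=(i,a,j,b)\in F$ there is a \emph{tester} $(\beta,\rho)$.
  The first half of its route is $K$ repetitions of $t(\beta,\rho),v(\beta,j,b)$.
  The second half is $K$ repetitions of $t(\beta,\rho),v(\bar\beta,i,a)$.
  The first positions of the two halves are its \emph{start} and its
  \emph{middle}.
\end{enumerate}
The registers $(\beta,1),\dots,(\beta,m)$ form \emph{bank} $\beta$. The bank
\emph{holds} the word $x$ if register $(\beta,i)$ is in $v(\beta,i,x_i)$ for all
$i$. In both $C_0$ and $C_1$, runner number $r$ is in $c(0,r)$ and all testers
are at their starts. Both banks hold the code of the initial description in
$C_0$, and both hold the code of the accepting description in $C_1$.
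The construction takes polynomial time.

\smallskip
\emph{Suppose that a sequence of moves leads from $C_0$ to $C_1$.}
We first show that no corridor ever contains both a runner and a register.
At the first time this happens, either the runner has just entered at index $1$
or the register has just entered at index $K$. Hence the runner has the smaller
index. The two move towards each other and cannot pass, so neither ever leaves
the corridor. This is impossible, since $C_1$ has no register in a corridor.

Call a point in time a \emph{$\beta$-moment} if corridor $\beta$ contains no
runner. The runners use only $h$ locks outside the corridors. At a
$\beta$-moment, corridor $\bar\beta$ therefore contains at least $h+1$ runners.
It contains no register, so bank $\bar\beta$ holds a word. We claim that this
word is the code of a description reached by $M$. This suffices, since the
sequence ends with a $1$-moment at which bank $0$ holds the accepting code.

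The claim is true at the initial $1$-moment. Let $\tau$ be a $\beta$-moment
where it is true, and let $x$ be the word in bank $\bar\beta$. Let $\tau'$ be the
next moment of either type. Strictly between $\tau$ and $\tau'$, both corridors
contain runners, so all registers are in value locks. A register can change its
value lock only by passing its corridor. If $\tau'$ is a $\beta$-moment, then
bank $\bar\beta$ thus still holds $x$.

Otherwise $\tau'$ is a $\bar\beta$-moment. Let $y$ be the word in bank $\beta$ at
$\tau'$. Strictly between the two moments, the banks hold $x$ and $y$. Since
$K=2h+1$, some runner is in corridor $\bar\beta$ at $\tau$ and in corridor
$\beta$ at $\tau'$. In between, it visits $t(\beta,\rho)$ for every
$\rho=(i,a,j,b)\in F$. During this visit, tester $(\beta,\rho)$ must be in
$v(\bar\beta,i,a)$ or in $v(\beta,j,b)$. Hence $x_i\neq a$ or $y_j\neq b$.
Thus $y$ follows $x$, which proves the claim.

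\smallskip
\emph{Suppose conversely that $M$ accepts.}
Call a configuration \emph{$(\beta,x)$-ready} if
\begin{itemize}
\item runner $r$ is in $c(\bar\beta,r)$ for all $r$,
\item bank $\bar\beta$ holds $x$ and bank $\beta$ holds some word,
\item each tester $(\beta,\rho)$ is at its start, and each tester
  $(\bar\beta,\rho)$ is at its start or its middle.
\end{itemize}
Corridor $\beta$ is then empty. The registers of bank $\beta$ can therefore be
turned to any values, one at a time, whenever all testers are in their test
locks. If $y$ follows $x$, then we reach a $(\bar\beta,y)$-ready configuration in
four stages, where $\rho$ denotes $(i,a,j,b)$.
\begin{enumerate}
\item For each tester $(\bar\beta,\rho)$ that is at its middle, turn register
  $(\beta,i)$ to a value other than $a$. Then advance the tester to its start.
\item For each $\rho$ with $x_i\neq a$, turn register $(\beta,j)$ to a value
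  other than $b$. Then advance tester $(\beta,\rho)$ to its middle.
\item Turn bank $\beta$ to $y$. The value lock in front of each tester
  $(\beta,\rho)$ is now free. For a tester at its middle, this is because
  $x_i\neq a$. For a tester at its start we have $x_i=a$, and hence $y_j\neq b$.
\item For $r=K,K-1,\dots,1$, move runner $r$ all the way to $c(\beta,r)$.
  At each test lock, the tester first advances to its value lock. The runner
  then passes through the test lock to $e$, and the tester advances back into
  the test lock. The $K$ passages take each tester through exactly half of its
  route.
\end{enumerate}
The configuration $C_0$ is $(1,x)$-ready for the initial code $x$. Since the
accepting description is its own successor, $M$ is in it after an even number
of steps. We can thus reach a $(1,y)$-ready configuration for the accepting
code $y$. Performing stage~1 and then turning bank $1$ to $y$ gives $C_1$.
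\end{proof}

We now prove the main result. An action with one precondition cannot check all
the conditions for a move. The idea is to let the plan make the move on credit.
Each condition becomes a debt, which can be paid separately when that condition
holds. The single wide action checks that no debts remain.

\begin{theorem}\label{thm:wide}
$\{P,U,B\}$-\PE\ is \PSPACE-complete, even for instances with only one wide
action.
\end{theorem}

\begin{proof}
We reduce from \DR. Give each position $p$ a distinct name
$p[1]\dots p[\ell]\in\{0,1\}^\ell$, where $\ell\geq1$ is logarithmic in the
number of positions. We first introduce four kinds of variables:
\begin{enumerate}
\item a \emph{position variable} $x(p)$ for each position $p$;
\item a \emph{selector} $s(i)$ for $1\leq i\leq\ell$;
\item a \emph{permit} $y(i,b)$ for $1\leq i\leq\ell$ and $b\in\{0,1\}$;
\item one further variable $g$.
\end{enumerate}
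For each position $p$, let $f(p,1),\dots,f(p,m_p)$ be a list of the facts
\[
y(i,p[i])=1 \quad(1\leq i\leq\ell)
\qquad\text{and}\qquad
x(q)=0 \quad(q\in\lock(p^+)\setminus\{p^+\}).
\]
For each entry $f(p,j)$ we add a \emph{debt} variable $d(p,j)$. A state is
\emph{clean} if all permits and all debts are $0$.

Each variable has one action that sets it and one action that clears it. These
actions have no other effects, and their preconditions are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
variable & precondition for setting & precondition for clearing\\ \hline
$x(p^+)$ & $d(p,m_p)=1$ & none\\
$d(p,1)$ & $x(p)=1$ & $f(p,1)$\\
$d(p,j)$, $j>1$ & $d(p,j-1)=1$ & $f(p,j)$\\
$y(i,b)$ & $s(i)=b$ & $g=1$\\
$s(i)$ & $g=0$ & $g=0$\\
$g$ & all permits and debts are $0$ & none\\ \hline
\end{tabular}
\end{center}
Every position is $p^+$ for exactly one $p$, so the first row covers each
position variable once. Restrictions P, U and B hold, and only the action that
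sets $g$ is wide. Initially $x(p)=1$ for $p\in C_0$, and all other variables are
$0$. The goal is that the state is clean and $x(p)=1$ for all $p\in C_1$.
The \emph{position set} of a state is $\{p \mid x(p)=1\}$.

\smallskip
\emph{Suppose that $C_1$ is reachable.}
Consider a clean state with $g=0$ whose position set is a configuration, and
suppose that the move from $p$ to $p^+$ is possible. Write the name of $p$ into
the selectors and set $g$. Then set the permits $y(i,p[i])$, the debts
$d(p,1),\dots,d(p,m_p)$ and $x(p^+)$, in this order. All facts $f(p,j)$ now hold,
since $\lock(p^+)$ was free. We can thus clear the debts, then the permits, and
finally $x(p)$ and $g$. The resulting state is clean, has $g=0$ and represents
the next configuration. Repeating this gives a plan.

\smallskip
\emph{Suppose conversely that there is a plan.}
The steps that use the wide action divide the other steps into
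\emph{segments}. Every segment begins and ends in a clean state, and no step in
a segment sets $g$. Fix a segment, and let $T$ and $T'$ be the position sets at
its beginning and its end.

Call $p$ \emph{active} if $d(p,m_p)=1$ at some time in the segment. Since the
segment begins in a clean state, all of $d(p,1),\dots,d(p,m_p)$ are then set
during the segment. In particular, $x(p)=1$ at some time in it. All these debts
are also cleared, so every fact $f(p,j)$ holds at some time in the segment.

We claim that at most one position is active. Let $p$ be active and let
$1\leq i\leq\ell$. The permit $y(i,p[i])$ has the value $1$ at some time in the
segment. Hence some step sets it, which requires $s(i)=p[i]$, and a later step
clears it, which requires $g=1$. As $g$ is never set within the segment, we have
$g=1$ from the beginning of the segment until that later step. No selector can
change during this period. Thus $s(i)=p[i]$ at the beginning of the segment.
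This holds for all $i$, and names are distinct, so the claim follows.

If no position is active, then no position variable is set and $T'\subseteq T$.
Otherwise, let $p$ be the active position. Then $x(p^+)$ is the only position
variable that can be set in the segment. Since $x(p)=1$ at some time and
$p\neq p^+$, we have $p\in T$. For each $q\in\lock(p^+)\setminus\{p^+\}$ we have
$x(q)=0$ at some time, and hence $q\notin T'$. Therefore
\[ T'\subseteq (T\setminus\lock(p^+))\cup\{p^+\}. \]
In both cases $T'$ is safe if $T$ is, by Lemma~\ref{lem:safe}. The wide action
does not change the position set. The final position set is therefore safe.
It contains $C_1$, so $C_1$ is reachable.
\end{proof}

\begin{corollary}\label{cor:pbs}
$\{P,B,S\}$-\PE\ is \PSPACE-complete, even for instances with only one wide
action and two effects per action.
\end{corollary}

\begin{proof}
Take an instance from Theorem~\ref{thm:wide} and replace each variable $v$ by
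two variables $v_0$ and $v_1$. In preconditions and in the goal, replace $v=b$
by $v_b=1$. In effects and in the initial state, replace it by the two facts
$v_b=1$ and $v_{1-b}=0$. This preserves the plans, restriction P and the numbers
of preconditions. Restriction S holds since every precondition asks for the
value $1$.
\end{proof}

With a third value, no wide action is needed at all.

\begin{theorem}\label{thm:three}
$\{P,U\}$-\PE\ is \PSPACE-complete, even when $|D|=3$, every action has exactly
one precondition and no two actions have the same precondition.
\end{theorem}

\begin{proof}
We reduce from \DR. We first modify the dial system so that every lock has at
most three positions, and every lock that is free in $C_0$ has at most two.

Let $\{p_1,\dots,p_j\}$ be an original lock with $j\geq3$. Replace it by locks
$L_1,\dots,L_j$ with $p_i\in L_i$. For $1\leq i<j$, add a \emph{shuttle}, which is
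a dial with the route $L_i,L_{i+1}$. The shuttles always occupy all but one of
the new locks. Call the remaining lock the \emph{gap}; it determines the
positions of all these shuttles. In $C_0$ and in $C_1$, place the gap at $L_i$
if the configuration contains $p_i$, and at $L_1$ if it contains none of
$p_1,\dots,p_j$. The size requirements hold, since $L_1$ has only two positions.

A configuration of the new system contains at most one of $p_1,\dots,p_j$.
Ignoring the shuttles thus turns a solution of the new instance into a solution
of the old one. Conversely, whenever the old lock is free, the gap can be
shifted in either direction by moving a shuttle. We shift it to $L_i$ just
before a dial enters $p_i$, and to $L_1$ at the end if the old lock is then free.
Hence the two instances are equivalent.

The planning instance has one variable $v_L$ for each lock $L$. Its values are
the positions in $L$, padded with dummy values to a total of three. By renaming
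values, all variables can be given the same domain. For each position $p$ there
is an action $a_p$ with
\[
\text{precondition } v_{\lock(p)}=p
\qquad\text{and effect } v_{\lock(p^+)}=p^+ .
\]
Initially $v_{\lock(p)}=p$ for $p\in C_0$, and the variables of the free locks
have dummy values. The goal is $v_{\lock(p)}=p$ for all $p\in C_1$. Since
$p\mapsto p^+$ is a permutation, the instance satisfies all the stated
restrictions.

Let $T$ be the set of positions that occur as values in a state. Initially
$T=C_0$. The action $a_p$ is applicable exactly when $p\in T$, and it replaces
$T$ by $(T\setminus\lock(p^+))\cup\{p^+\}$. By Lemma~\ref{lem:safe}, the set $T$
stays safe, so the existence of a plan implies that $C_1$ is reachable.
Conversely, given a sequence of moves from $C_0$ to $C_1$, apply $a_p$ for each
move from $p$. Each step overwrites only the variable of a free lock. Thus $T$
always contains the current configuration, and we obtain a plan.
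\end{proof}

The last reduction starts from the following problem, which is \NP-complete
(Papadimitriou 1979). We state it in terms of linear orders.

\begin{quote}
\textsc{Polygraph Acyclicity}\\
\emph{Instance:} A loop-free digraph $\langle X,E\rangle$ and a set $Y$ of
triples $(u,v,w)$ of distinct nodes with $(u,w)\in E$.\\
\emph{Question:} Is there a linear order on $X$ such that $u<w$ for all
$(u,w)\in E$, and $v<u$ or $w<v$ for all $(u,v,w)\in Y$?
\end{quote}

\begin{theorem}\label{thm:np}
$\{P,B\}$-\PE\ is \NP-hard for instances without wide actions, when the number
of effects is unrestricted.
\end{theorem}

\begin{proof}
We reduce from \textsc{Polygraph Acyclicity}. There is an action $a_u$ for each
node $u$, and there are actions $b_t$ and $c_t$ for each triple $t$.
The \emph{ordered pairs} of actions are $(a_u,a_w)$ for $(u,w)\in E$, together
with $(b_t,a_u)$ and $(a_w,c_t)$ for $t=(u,v,w)\in Y$. There are three kinds of
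variables:
\begin{enumerate}
\item for each action, a variable that this action sets;
\item for each ordered pair, a variable that the first action clears and the
  second action sets;
\item for each $t=(u,v,w)\in Y$, a variable $z_t$ that $b_t$ sets and $a_v$
  clears.
\end{enumerate}
The only precondition of $c_t$ is $z_t=1$, and the other actions have none.
All variables are initially $0$. The goal gives the value $1$ to all variables
of the first two kinds. Restrictions P and B hold.

Given a suitable linear order, apply the actions $a_u$ in this order. For each
$t=(u,v,w)$, insert $b_t$ just before $a_u$ and $c_t$ just after $a_w$. Then $a_v$
does not lie between $b_t$ and $c_t$, so the sequence is a plan.

Conversely, a plan contains every action. Order the actions by their last
occurrences. The variables of the second kind force this order to respect all
ordered pairs. If $a_v$ came between $a_u$ and $a_w$ for some $t=(u,v,w)$, then
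$z_t$ would be $0$ at the last occurrence of $c_t$. The induced order on $X$ is
therefore as required.
\end{proof}

\section{Membership Results}

We now show that plans are short when there is neither a wide action nor a
third value. A long plan turns out to contain an interval in which a group of
actions repeats in strict rotation. One round of this rotation can be removed.

\begin{theorem}\label{thm:short}
Every solvable instance with $n$ variables that satisfies P and B and has no
wide action has a plan of length at most $148n^5$. Hence \PE\ and \BPE\ are in
\NP\ for such instances.
\end{theorem}

\begin{proof}
Let $\omega$ be a shortest plan, and let $N(a)$ be the number of steps of
$\omega$ that use the action $a$. Every action in $\omega$ has an effect, so by
P and B at most $2n$ different actions occur.

\smallskip
\emph{The causal forest.}
A \emph{demand} is a goal fact or the precondition of a step. Its \emph{source}
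is the last earlier step that changes the value of the variable in question. If
there is no such step, the source is the initial state. No step between the
source and the demand has the opposite fact as an effect. This gives the
following observation.
\begin{quote}
$(*)$ If steps are deleted from $\omega$, then every remaining demand whose
source is not deleted is still satisfied.
\end{quote}
Since $\omega$ is shortest, every step is the source of some demand. For each
demand whose source is a step, draw an arrow from the source to the demanding
step or goal fact. Every step has at most one incoming arrow and at least one
outgoing arrow. The arrows thus form a forest whose leaves are goal facts. In
particular, at most $n$ root-to-leaf paths cover all steps.

Define a digraph on the actions, with an arc from $a$ to $b$ if the precondition
of $b$ is an effect of $a$. All in-degrees are at most one. Hence the cycles are
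disjoint, and the only arc into an action on a cycle comes from its predecessor
on that cycle. Call an action \emph{cyclic} if it lies on a cycle. The steps on a
path in the forest spell a walk in this digraph. A non-cyclic action occurs at
most once on each such path, so it satisfies $N(a)\leq n$.

For a cyclic action $a$, let $\nxt(a)$ be its successor on its cycle, and let
$f(a)$ be the precondition of $\nxt(a)$. Let $\del(a)$ be the action that has the
opposite of $f(a)$ as an effect, if there is one. By P and B, only $a$ and
$\del(a)$ affect the variable of $f(a)$.

Call a step of a cyclic action $a$ \emph{plain} if it has exactly one outgoing
arrow and this arrow leads to a step of $\nxt(a)$. At most $n-1$ steps have
several outgoing arrows. Any other non-plain step of a cyclic action is the last
step with a cyclic action on some root-to-leaf path, so there are at most $n$ of
these. In total, at most $2n-1$ steps of cyclic actions are not plain.

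\smallskip
\emph{Periods.}
Suppose $N(a)\geq2n+1$. Then $a$ is cyclic and has at least $N(a)-2n+1\geq2$
plain steps. Each of them changes $f(a)$ from false to true. It follows that
$\del(a)$ exists, and that $a$ differs from both $\nxt(a)$ and $\del(a)$.
Define the \emph{period} of $a$ as the sequence
\[
\pi(a)=
\begin{cases}
\langle a,\nxt(a),\del(a)\rangle & \text{if } \nxt(a)\neq\del(a),\\
\langle a,\nxt(a)\rangle & \text{otherwise.}
\end{cases}
\]
Between two consecutive plain steps of $a$, there is a step of $\del(a)$. The
arrow from the earlier plain step leads to a step of $\nxt(a)$ that comes no
later than the first such step of $\del(a)$. We conclude the following.
\begin{quote}
$(**)$ If $N(a)\geq2n+1$, then $\omega$ has a subsequence that consists of
$N(a)-2n$ repetitions of $\pi(a)$ and in which all steps of $a$ are plain.
In particular, $\nxt(a)$ and $\del(a)$ each occur at least $N(a)-2n$ times.
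\end{quote}

\emph{A periodic interval.}
Let $a_0$ be a most frequent action and let $M=N(a_0)$. Assume for a
contradiction that $M>74n^4$. Let $Z$ be the set of actions obtained from $a_0$
by applying $\nxt$ and $\del$ zero or more times. By induction on $j$, using
$(**)$, an action obtained by $j\leq2n$ applications occurs at least $M-2nj$
times. Since at most $2n$ actions occur in $\omega$, the set $Z$ is well defined
and each of its members is obtained by at most $2n-1$ applications. Hence
$N(a)-2n\geq M-4n^2$ for all $a\in Z$.

For each $a\in Z$, use $(**)$ to fix a subsequence $\sigma(a)$ with exactly
$M-4n^2$ repetitions of $\pi(a)$. Mark every step whose action belongs to
$\pi(a)$ but which does not lie in $\sigma(a)$. No action occurs more than $M$
times, so each $a$ causes at most $12n^2$ marks. Altogether, at most $24n^3$
steps are marked.

The unmarked steps form at most $24n^3+1$ intervals of $\omega$. Since
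\[ M>74n^4\geq 24n^3+2n(24n^3+1), \]
one of these intervals, say $J$, contains at least $2n+1$ steps of $a_0$.
For each $a\in Z$, the steps in $J$ whose actions belong to $\pi(a)$ form a
contiguous part of $\sigma(a)$. This has two consequences. First, all steps in
$J$ with actions from $Z$ are plain. Second, the numbers of occurrences in $J$ of
$a$, $\nxt(a)$ and $\del(a)$ differ by at most one. Every action in $Z$ thus
occurs at least $(2n+1)-(2n-1)=2$ times in $J$.

\smallskip
\emph{Removing one round.}
For each action in $Z$, delete its first step in $J$. We show that the result is
a plan. By $(*)$, it suffices to consider a remaining demand whose source is the
first step in $J$ of some $a\in Z$. This source is plain, so the demand is the
precondition $f(a)$ of a step of $b=\nxt(a)$. That step is the first step of $b$
after the source, since any earlier one would receive a second arrow from the
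same source. It lies in $J$, because $J$ has a step of $b$ between its first two
steps of $a$.

The demanding step is not deleted, so $J$ also contains a step of $b$ before its
first step of $a$. The steps in $J$ with actions from $\pi(a)$ must therefore
begin with
\[ b,\ \del(a),\ a,\ b, \]
or with $b,a,b$ if $b=\del(a)$. The last step shown is the demanding one, and all
the others shown are deleted. The first step of $b$ requires $f(a)$, and no
earlier step in $J$ affects its variable. Hence $f(a)$ holds at the beginning of
$J$. After the deletion, no step between the beginning of $J$ and the demanding
step affects this variable. The demand is thus satisfied.

We have found a shorter plan, which is a contradiction. Therefore $M\leq74n^4$,
and $\omega$ has at most $2n\cdot74n^4=148n^5$ steps.
\end{proof}

The theorem also bounds plans for arbitrary post-unique \strips\ instances.

\begin{corollary}\label{cor:steps}
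If an instance with $n$ variables satisfies P and B and has a plan in which $q$
steps use wide actions, then it has a plan of length at most $q+148n^5(q+1)$.
\end{corollary}

\begin{proof}
The wide steps divide the rest of the plan into $q+1$ segments. Each segment is
a plan for an instance without wide actions, whose initial state and goal are
the states at its two ends. Replace each segment by a shortest such plan and
apply Theorem~\ref{thm:short}.
\end{proof}

\section{Summary of Results}

Table~\ref{tbl:results} collects the results for post-unique instances.
The entries involving \NP\ come from Theorems~\ref{thm:np} and~\ref{thm:short}.
The rest of the first row comes from Theorem~\ref{thm:three}, and the second row
comes from Theorem~\ref{thm:wide}. Larger domains are obtained by adding unused
values.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{$|D|=2$} & \multicolumn{2}{c|}{$|D|\geq3$}\\ \cline{2-5}
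wide actions & one effect & arb.\ effects & one effect & arb.\ effects\\ \hline
none & in \NP & \NP-C & \PSPACE-C & \PSPACE-C\\
one or more & \PSPACE-C & \PSPACE-C & \PSPACE-C & \PSPACE-C\\ \hline
\end{tabular}
\caption{Complexity of \PE\ and \BPE\ under restriction P.}
\label{tbl:results}
\end{table}

Figure~2 of B\"ackstr\"om et al.\ (2012) lists six combinations of restrictions
as \NP-hard: P, PU, PB, PS, PUB and PBS. Each is a subset of PUB or of PBS.
Theorem~\ref{thm:wide} and Corollary~\ref{cor:pbs} thus show that all six are
\PSPACE-complete, already with one wide action. The other two combinations that
contain P are PUS and PUBS, which are solvable in polynomial time
(B\"ackstr\"om and Nebel 1995).

Table~1 of B\"ackstr\"om et al.\ has three \NP-hard entries, all of which allow
at least one precondition and one effect. By Theorem~\ref{thm:three}, all three
are \PSPACE-complete for every domain size of at least three, even under
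restriction P. That theorem makes no claim about binary domains.

\section{Discussion}

The number of wide actions is a natural measure of the distance from the class
in Theorem~\ref{thm:short}. Theorem~\ref{thm:wide} shows that it is of no use as
a parameter, since the full complexity appears at the value one.
Corollary~\ref{cor:steps} identifies a better measure. Up to a polynomial
factor, the optimal plan length of a post-unique \strips\ instance is determined
by how many \emph{times} wide actions must be executed.

We have not settled Bylander's original case, with binary variables, one
precondition, one effect and no exceptional action. Our results approach it from
both sides. A family with superpolynomial shortest plans must give some fact
several achievers. A proof of membership in \NP\ must break down when a single
wide action is added, unless $\NP=\PSPACE$.

Two further questions remain. The wide action in Theorem~\ref{thm:wide} has an
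unbounded number of preconditions, and we do not know whether one action with a
bounded number of preconditions is enough. Also, Theorem~\ref{thm:np} uses
actions with many effects. We do not know whether the upper left entry of
Table~\ref{tbl:results} is \NP-hard or solvable in polynomial time.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Abrahamsen, M.; Geft, T.; Halperin, D.; and Ugav, B. 2023.
Coordination of multiple robots along given paths with bounded junction
complexity. In \emph{Proc.\ AAMAS}.
\item B\"ackstr\"om, C.; Chen, Y.; Jonsson, P.; Ordyniak, S.; and Szeider, S. 2012.
The complexity of planning revisited -- a parameterized analysis.
In \emph{Proc.\ AAAI}. arXiv:1208.2566.
\item B\"ackstr\"om, C., and Klein, I. 1991.
Planning in polynomial time: the SAS-PUBS class.
\emph{Computational Intelligence} 7.
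\item B\"ackstr\"om, C., and Nebel, B. 1995.
Complexity results for SAS$^+$ planning. \emph{Computational Intelligence} 11.
\item Brafman, R., and Domshlak, C. 2003.
Structure and complexity in planning with unary operators.
\emph{Journal of Artificial Intelligence Research} 18.
\item Bylander, T. 1994.
The computational complexity of propositional STRIPS planning.
\emph{Artificial Intelligence} 69:165--204.
\item Commoner, F.; Holt, A.; Even, S.; and Pnueli, A. 1971.
Marked directed graphs. \emph{Journal of Computer and System Sciences} 5.
\item Edelkamp, S.; Fink, J.; Gregor, P.; Jonsson, A.; and Nebel, B. 2026.
Intermediate results on the complexity of STRIPS$^1_1$. arXiv:2602.08708.
\item Jonsson, A.; Jonsson, P.; and L\"o\"ow, T. 2014.
Limitations of acyclic causal graphs for planning.
\emph{Artificial Intelligence} 210:36--55.
\item Papadimitriou, C. 1979.
The serializability of concurrent database updates. \emph{Journal of the ACM} 26.
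\end{list}

\end{document}
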